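# On the optimal McDiarmid inequality for unequal diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest possible probability that a separately Lipschitz function of $n$ independent random variables exceeds its mean by $z$. Our main results concern large $n$, comparable diameters, and deviations $z$ whose ratio to the sum of the diameters stays away from 0 and 1. For bounded aperiodic integer diameters we determine this probability exactly: it is attained by minus the distance to a half-space of the discrete cube. For real diameters which are often repeated, or quantitatively non-lattice, weighted Bernoulli sums are extremal up to a small relative error. In the integer and non-lattice cases we also obtain the factor missing from Rio's inequality, with its exact asymptotic constant.

**Keywords:** McDiarmid inequality; Optimal concentration inequality; Sharp large deviations.
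**AMS MSC:** 60E15; 60F10.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables, where $X_i$ takes values in a separable metric space $(E_i,d_i)$ of diameter $\Delta_i\in\,]0,\infty[$. Let $Z=f(X_1,\dots,X_n)$, where $|f(x)-f(y)|\le\sum_i d_i(x_i,y_i)$. Put $\Delta=(\Delta_1,\dots,\Delta_n)$, $D_n=\sum_i\Delta_i$ and $\sigma_n^2=\sum_i\Delta_i^2$. For $0<z<D_n$, let $P_{McD}(z)$ be the supremum of $\mathbb P(Z-\mathbb EZ\ge z)$ over all such spaces, variables and functions, with $\Delta$ fixed.

McDiarmid's inequality [10] reads $P_{McD}(z)\le\exp(-2z^2/\sigma_n^2)$. To state its improvement by Rio [13], set

$$\gamma(p,a)=\log(1-p+pe^a)-pa,\qquad \ell(a)=\max_{0\le p\le1}\gamma(p,a),\qquad L(t)=\sum_i\ell(t\Delta_i).\tag{1.1}$$

Lemma 4.1 of [13] gives

$$P_{McD}(z)\le e^{-L^*(z)},\quad\text{where } L^*(z)=\sup_{t>0}\,(tz-L(t))\ge 2z^2/\sigma_n^2.\tag{1.2}$$

The tail bounds in Theorems 2.1, 3.1, 3.2 and 5.1 of [13] all follow from (1.2) by bounding $L$ from above.

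Other refinements are known. Bentkus [4] and Pinelis [12] bounded $P_{McD}$ by a multiple of a Gaussian tail, which keeps McDiarmid's exponent. Talagrand [14] and Bentkus [3] inserted missing factors in Hoeffding's bounds for sums and martingales, up to multiplicative constants. For a fixed underlying law, exact exponents are given in [1] and [16], and recent bounds for sums in [6]. Owhadi et al. [11] reduced the computation of $P_{McD}$ to an optimization over subsets of $\{0,1\}^n$ and product measures. They solved it for $n\le3$ and obtained partial results for larger $n$. To our knowledge, for unequal diameters and $z/D_n$ fixed, neither the value of $P_{McD}(z)$ nor an asymptotic equivalent was known for large $n$.

We study these questions under the assumption that, for a fixed $\varepsilon\in\,]0,1/2[$,

$$1\le\Delta_i\le1/\varepsilon\ \text{ for all } i,\qquad \varepsilon\le z/D_n\le1-\varepsilon.\tag{1.3}$$

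On $\{0,1\}^n$, let $T(x)=\sum_i\Delta_ix_i$. Let $\mu_p$ be the product of the Bernoulli laws with parameters $p=(p_1,\dots,p_n)$, with expectation $\mathbb E_p$. For real $u$, define

$$P_{Ber}(u)=\sup_{p\in[0,1]^n}\mu_p(T-\mathbb E_pT\ge u).\tag{1.4}$$

Clearly $P_{Ber}(z)\le P_{McD}(z)$.

In Section 2 we determine $P_{McD}(z)$ exactly for aperiodic integer diameters and large $n$. In Section 3 we bound $P_{McD}/P_{Ber}$ for repeated or non-lattice real diameters. The thresholds on $n$ depend only on $\varepsilon$, and we do not compute them. Section 4 contains the proofs. Section 5 gives an explicit inequality which requires neither (1.3) nor large $n$.

## 2 The case of integer diameters

The maximum in (1.1) is attained at $r(a)=1/a-1/(e^a-1)$, and $\ell'(a)=a\,r(a)(1-r(a))$ increases from 0 to 1. Until Section 5, $t$ denotes the solution of $L'(t)=z$, and

$$r_i=r(t\Delta_i),\qquad q_i=r_i+\ell'(t\Delta_i),\qquad s^2=\sum_i\Delta_i^2q_i(1-q_i).\tag{2.1}$$

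Order the cube coordinatewise. For $h\le D_n$, the weighted distance from $x$ to the half-space $\{T\ge h\}$ is

$$\rho_h(x)=\min\{T(y)-T(x):\ y\ge x,\ T(y)\ge h\}.$$

Our aperiodicity condition is the following.

**(I)** The $\Delta_i$ are integers and, for every prime, at least $\varepsilon n$ of them are not divisible by that prime.

**Theorem 2.1.** *There exist $n_0$ and $c>0$, depending only on $\varepsilon$, such that the following holds under (1.3) and (I). For $n\ge n_0$,*

$$P_{McD}(z)=\max\big\{\mu_p(T\ge h):\ \mathbb E_p\rho_h\ge z\big\},\tag{a}$$

*where $h$ ranges over $\{0,\dots,D_n\}$ and $p$ over the vectors such that $p_i=p_j$ whenever $\Delta_i=\Delta_j$. Moreover*

$$P_{Ber}(z)\le P_{McD}(z)\le(1+e^{-cn})P_{Ber}(z).\tag{b}$$

*As $n\to\infty$, uniformly in $\Delta$ and $z$,*

$$P_{McD}(z)=\frac{1+o(1)}{(1-e^{-t})\,s\sqrt{2\pi}}\;e^{-L^*(z)}.\tag{c}$$

**Remark 2.1.** The value in (a) is attained by $f=-\rho_h$, so it cannot be improved. The formula involves one integer and at most $1/\varepsilon$ real parameters, whatever $n$ is. Since $s$ is of order $\sqrt n$, part (c) improves (1.2) by a factor of that order.

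**Example 2.1.** Take $n_1$ diameters equal to 1 and $n_2$ equal to 2, with $n_1\ge\varepsilon n$. Let $B_1,B_2$ be independent binomial variables with parameters $(n_1,p_1)$ and $(n_2,p_2)$. For $n\ge n_0$ and $z$ as in (1.3), $P_{McD}(z)$ is the maximum of $\mathbb P(B_1+2B_2\ge h)$ over $(h,p_1,p_2)$, subject to

$$\mathbb E(h-B_1-2B_2)_++\mathbb P(B_1=n_1,\ h-n_1-2B_2\text{ is positive and odd})\ge z.$$

## 3 The case of real diameters

For a constant $K$, consider the following two conditions.

**(R)** Each value taken by the diameters is taken at least $M$ times, where $M\ge K\log n$.

**(N)** For some $\eta\in\,]0,1]$, one has $\sum_i\sin^2(\omega\Delta_i)\ge K\log(n/\eta)$ for all $\omega\in[\varepsilon,K/\eta]$.

**Theorem 3.1.** *There exist positive constants $K,n_0,c,C$, depending only on $\varepsilon$, such that the following holds under (1.3) for $n\ge n_0$. Under (R),*

$$P_{Ber}(z)\le P_{McD}(z)\le(1+e^{-cM})P_{Ber}(z).\tag{a}$$

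*Under (N),*

$$P_{Ber}(z)\le P_{McD}(z)\le(1+C\eta)P_{Ber}(z).\tag{b}$$

*Finally, let $n\to\infty$ along a sequence satisfying (1.3), and suppose that $(\log n)^{-1}\min_{\varepsilon\le\omega\le A}\sum_i\sin^2(\omega\Delta_i)\to\infty$ for every $A>\varepsilon$. Then*

$$P_{McD}(z)=\frac{1+o(1)}{t\,s\sqrt{2\pi}}\;e^{-L^*(z)}.\tag{c}$$

**Remark 3.1.** Part (a) needs no arithmetic assumption. If half of the diameters equal 1 and half equal $\sqrt2$, both (a) and (c) apply, and the error in (a) is exponentially small in $n$.

**Remark 3.2.** Suppose that the diameters are drawn independently from a fixed density on $[1,1/\varepsilon]$. By the Riemann–Lebesgue lemma, $\inf_{\omega\ge\varepsilon}\mathbb E\sin^2(\omega\Delta_1)>0$. Apply Hoeffding's inequality on a grid of mesh $\varepsilon/n$, and then the Borel–Cantelli lemma. Almost surely, for large $n$, (N) holds with $\eta=e^{-c'n}$, where $c'>0$ depends on $\varepsilon$ and the density. The error in (b) is then exponentially small, although all the diameters are distinct.

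## 4 Proofs of the results of Sections 2 and 3

We write an extremal event as $\{T\ge H\}$, with a nondecreasing threshold $H$. We then make $H$ independent of $T$ by slightly lowering its argument, and show that fluctuations of $H$ can only decrease the resulting bound. Exactness follows by a stability argument, as is customary in extremal combinatorics.

An up-set is a subset of the cube with nondecreasing indicator, and a down-set is the complement of an up-set. The $i$-th increments of a function are its changes when $x_i$ goes from 0 to 1. For a nonempty up-set $U$, put

$$H_U(x)=\min\{T(y):\ y\in U,\ y\ge x\}.$$

Then $H_U$ is nondecreasing. The function $H_U-T$ is the weighted Hamming distance to $U$, and is nonincreasing. So the $i$-th increments of $H_U$ lie in $[0,\Delta_i]$, and $U=\{T\ge H_U\}=\{T=H_U\}$. Call $(p,U)$ *admissible* if $\mathbb E_p(H_U-T)\ge z$.

The first lemma combines the two-point reduction of [11] with a monotone rearrangement.

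**Lemma 4.1.** *$P_{McD}(z)$ is the maximum of $\mu_p(U)$ over admissible pairs.*

**Proof of Lemma 4.1.** For an admissible pair, $f=T-H_U$ shows that $\mu_p(U)\le P_{McD}(z)$. The maximum exists by compactness.

Conversely, take any $f$ and $X$. Fix all coordinates but the $i$-th, replace $f$ by its quantile function in that coordinate, and replace $X_i$ by a uniform variable on $]0,1[$. The law of $Z$ is unchanged, and the $i$-th oscillation remains at most $\Delta_i$. Taking quantiles preserves order and commutes with adding constants. It therefore preserves oscillation bounds and monotonicity in the other coordinates. After $n$ steps, $f$ is nondecreasing.

Put $y=\mathbb EZ+z$. The point $(\mathbb EZ,\mathbb P(Z\ge y))$ is an average of its conditional versions given $X_i$. By Carathéodory's theorem it is a mixture of three of them. Among mixtures of these three with the same first coordinate, the second coordinate is maximized by a mixture of at most two.

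Doing this for each $i$ leaves a nondecreasing $f$ on a cube, with the same mean and no smaller probability of $U=\{f\ge y\}$. If $U$ is nonempty, then $f\ge y-(H_U-T)$, and taking expectations shows admissibility. □

For $u\in\mathbb R^n$, let $p[u]$ have coordinates $p_ie^{u_i}/(1-p_i+p_ie^{u_i})$. A scalar $u$ stands for a constant vector. Put $\phi(a)=\int_0^1e^{av}dv=(e^a-1)/a$. The next lemma is a variant of Lemma 4.1 in [13]. It leaves some room, because $\log\phi(a)<a$ for $a>0$.

**Lemma 4.2.** *If the $i$-th increments of $G$ lie in $[0,b_i]$ and $u_i\ge\log\phi(b_i)$ for all $i$, then $\mathbb E_{p[u]}e^{-G}\le\exp(-\mathbb E_pG)$.*

**Proof of Lemma 4.2.** Let $n=1$ and let $a$ be the increment. The cases $a=0$ and $p\in\{0,1\}$ are trivial. Otherwise the claim rearranges to $\phi(pa)\le e^u\phi(pa-a)$. Since $\log\phi$ is convex and increasing,

$$\phi(pa)/\phi(pa-a)\le\phi(a)/\phi(0)\le e^u.$$

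For general $n$, integrate one coordinate at a time. Averaging $G$ preserves the bounds on its other increments. □

In the rest of this section, (1.3) and one of (I), (R), (N) hold. The positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. We take $K$ large in terms of $\varepsilon$, and then $n$ large in terms of $\varepsilon$ and $K$. All $o(\cdot)$ terms are uniform for fixed $\varepsilon,K$. We omit the argument $z$ of $L^*$, $P_{Ber}$ and $P_{McD}$.

Since $\ell'(t)\le z/D_n\le\ell'(t/\varepsilon)$, we have $c\le t\le C$ and $r_i,q_i\in[c,1-c]$. Direct computation gives $q=r[t\Delta]$ and

$$z=\mathbb E_qT-\mathbb E_rT=t\operatorname{Var}_rT.\tag{4.1}$$

It also gives $\ell(a)-\gamma(p,a)=y-\log(1+y)$, where $y=a(p-r(a))$. Hence

$$\Lambda(p):=L(t)-\sum_i\gamma(p_i,t\Delta_i)$$

lies between $c\sum_i(p_i-r_i)^2$ and $C\sum_i(p_i-r_i)^2$. Put

$$\tilde p=p[t\Delta],\qquad h_p=z+\mathbb E_pT,\qquad S=t(T-h_p).$$

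Then

$$d\mu_p=\exp(-L^*-\Lambda(p)-S)\,d\mu_{\tilde p}.\tag{4.2}$$

The Berry–Esseen theorem gives $\mu_q(0\le T-\mathbb E_qT\le C)\ge c/\sqrt n$ for a large enough $C$. Taking $p=r$ in (4.2), we get

$$P_{Ber}\ge c\,n^{-1/2}e^{-L^*}\ge n^{-1}e^{-L^*}.\tag{4.3}$$

For an admissible pair, set $W=t(H_U-h_p)$. Then $\mathbb E_pW\ge0$ and $U=\{S\ge W\}=\{S=W\}$. By (4.2) and Lemma 4.2, $\mu_p(U)\le e^{-L^*-\Lambda(p)}$.

Call $p$ *central* if $\Lambda(p)\le\log n$. By (4.3), $p$ is central for every maximizing pair. For central $p$, we have $\sum_i|p_i-r_i|=o(n)$, and all but $C\log n$ indices satisfy $p_i\in[c,1-c]$. We call these indices *good*.

Fix $\theta\in\,]0,1[$, depending only on $\varepsilon$, such that

$$t\Delta_i-3\theta\ge\log\phi\big((1+\theta)t\Delta_i\big)\quad\text{for all }i,\tag{4.4}$$

and put $p^*=p[t\Delta-2\theta]$.

**Lemma 4.3.** *There is $\kappa\in\,]0,\theta]$, depending only on $\varepsilon$, such that every admissible pair satisfies*

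$$\mathbb E_{\tilde p}\,e^{-W+\kappa|W|}\le\mathbb E_{p^*}e^{-W+\kappa|W|}\le\exp(-\kappa\,\mathbb E_p|W|/2).$$

**Proof of Lemma 4.3.** For an up-set $V$, let $g(u)=\mu_{p[u]}(V)$. Russo's formula and the Efron–Stein inequality give $g'\ge g(1-g)$. So the odds of $g(\theta)$ are at least $e^\theta$ times those of $g(0)$, whence

$$g(\theta)-g(0)\ge(1-e^{-\theta})g(\theta)(1-g(\theta)).$$

Put $p'=p[\theta]$ and integrate over the upper level sets of $W$. Since $\mathbb E_pW\ge0$,

$$\mathbb E_{p'}W\ge\tfrac12(1-e^{-\theta})\,\mathbb E_{p'}|W-\mathbb E_{p'}W|.$$

Thus $\mathbb E_{p'}W\ge2\kappa\,\mathbb E_{p'}|W|$ for a suitable $\kappa\le\theta$. The function $G=W-\kappa|W|$ has increments in $[0,(1+\theta)t\Delta_i]$, and

$$\mathbb E_{p'}G\ge\kappa\,\mathbb E_{p'}|W|\ge\kappa\,\mathbb E_pW_+\ge\kappa\,\mathbb E_p|W|/2.$$

As $p^*=p'[t\Delta-3\theta]$, Lemma 4.2 and (4.4) give the second inequality. The first holds because $G$ is nondecreasing and $\tilde p\ge p^*$. □

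**Lemma 4.4.** *For central $p$ and real $w$, $\mu_p(S\ge w)\le P_{Ber}\,e^{-w+\kappa|w|}$.*

**Proof of Lemma 4.4.** By (4.2) and (4.3), $\mu_p(S\ge y)\le nP_{Ber}e^{-y}$ for all $y$. Let $V=\{S\ge w\}$. We may therefore assume that $|w|\le\kappa^{-1}\log n$ and $\mu_p(V)\ge P_{Ber}e^{-w}$. Then $\mu_p(S\ge w+y\mid V)\le ne^{-y}$, so

$$\mathbb E_p(T-\mathbb E_pT\mid V)=z+O(\log n).$$

By (4.1), the derivative of $\tau\mapsto\mathbb E_{p[\tau\Delta]}T$ is $(1+o(1))z/t$ when $\tau=o(1)$. Hence some $\tau=(1+o(1))w/z$ changes the mean of $T$ by exactly $w/t$. Under the new measure, $V$ is the event of a deviation at least $z$. Jensen's inequality and Hoeffding's lemma give

$$P_{Ber}\ge\mu_{p[\tau\Delta]}(V)\ge\mu_p(V)\exp\big(\tau(z+O(\log n))-Cn\tau^2\big)=\mu_p(V)e^{w+o(|w|)}.\qquad\square$$

We next need a local limit estimate. Under (N), put $M=K\log(n/\eta)$ and $\Omega=[\varepsilon,K/\eta]$. Under (I), put $\eta=1$ and $\Omega=[\varepsilon,\pi/2]$. In that case the diameters of multiplicity at least $\varepsilon^2n$ have greatest common divisor 1, so that $\sum_i\sin^2(\omega\Delta_i)\ge M:=cn$ on $\Omega$. Under (R), put $\eta=1$.

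In all three cases $K\log(n/\eta)\le M\le n$. Fixed powers of $n/\eta$ can thus be absorbed into $e^{-cM}$ by decreasing $c$.

Under (I) or (N), call $v\in[0,1]^n$ *$b$-regular* if the set $J=\{i:b\le v_i\le1-b\}$ satisfies $|J|\ge bn$ and $\sum_{i\in J}\sin^2(\omega\Delta_i)\ge bM$ on $\Omega$. Below, $b>0$ depends only on $\varepsilon$.

**Lemma 4.5.** *Let $v$ be $b$-regular, let $T$ have mean $m$ and variance $\sigma^2$ under $\mu_v$, and let $I=[x,x+\eta[$. Then*

$$\mu_v(T\in I)=\frac{\eta}{\sigma\sqrt{2\pi}}\Big(e^{-(x-m)^2/(2\sigma^2)}+O(1/K)+o(1)\Big),\tag{a}$$

*without the term $O(1/K)$ under (I). Moreover, for every $i$,*

$$\mu_v(T\in I)\le e^\theta\mu_v(T+\Delta_i\in I)+e^{-cn}.\tag{b}$$

**Proof of Lemma 4.5.** At the point $2\omega$, the characteristic function of $T$ has modulus at most $\exp(-2\sum_iv_i(1-v_i)\sin^2(\omega\Delta_i))$. This is at most $e^{-cn\omega^2}$ for $|\omega|\le\varepsilon$, and at most $e^{-cM}$ for $|\omega|\in\Omega$. By Lyapunov's theorem and dominated convergence, its $L^1$ distance from the characteristic function of $N(m,\sigma^2)$, over $|\omega|\le\max\Omega$, is $o(n^{-1/2})$. Under (I), Fourier inversion gives (a).

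Under (N), use Selberg's functions (see [15]). These are integrable functions $g_-\le\mathbf 1_I\le g_+$, with Fourier transforms supported in $[-2K/\eta,2K/\eta]$, such that $\int|g_\pm-\mathbf 1_I|\le\pi\eta/K$. Their transforms are bounded by $C\eta$. So $\mathbb E_vg_\pm(T)$ differs from its Gaussian counterpart by $o(\eta/\sqrt n)$. That counterpart differs from the Gaussian measure of $I$ by $O(\eta/(K\sigma))$. This proves (a).

For (b), fix a small $\zeta>0$. If $|x-m|\ge\zeta n$, Hoeffding's inequality suffices. Otherwise there is $\tau$ with $|\tau|\le C\zeta$ such that $v[\tau\Delta]$ is $(b/2)$-regular and gives $T$ the mean $x$. By (a), the probabilities of the two events under this measure have ratio $1+O(1/K)+o(1)$. The density of the change of measure varies by a factor at most $e^{C\zeta}$ on their union. Taking $\zeta$ small and then $K$ large proves (b). □

We now decouple $T$ from monotone events. Thinning in order to compare with a product measure is an idea from percolation, used in particular by Liggett, Schonmann and Stacey [9].

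Under (I) or (N), the *cells* are the intervals $[k\eta,(k+1)\eta[$, $k\in\mathbb Z$, which meet the range of $T$. Under (R), they are the single points of that range.

**Proposition 4.1.** *Let $p$ be central. There are numbers $e_I\ge0$, with $\sum_Ie_I\le e^{-cM}$, such that for every cell $I$ and every down-set $V$,*

$$\mu_{\tilde p}(V\cap\{T\in I\})\le\mu_{p^*}(V)\,\mu_{\tilde p}(T\in I)+e_I.$$

**Proof of Proposition 4.1.** Assume first (I) or (N). For $u\in[0,1]$, take independent pairs $(X_i,Y_i)$ of Bernoulli variables, where $Y$ has law $\mu_{\tilde p}$ and

$$\mathbb P(X_i=1\mid Y_i=1)=p_i^*+(1-u)e^{-\theta}(1-p_i^*),\qquad \mathbb P(X_i=1\mid Y_i=0)=up_i^*.$$

Let $\Phi(u)=\mathbb P(X\in V,\ T(Y)\in I)$. At $u=0$ we have $X\le Y$. At $u=1$, $X$ has law $\mu_{p^*}$ and is independent of $Y$. Hence

$$\Phi(0)\ge\mu_{\tilde p}(V\cap\{T\in I\}),\qquad\Phi(1)=\mu_{p^*}(V)\mu_{\tilde p}(T\in I).$$

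Let $T_i=\sum_{j\ne i}\Delta_jY_j$. Let $\xi_i$ be the indicator that changing $X_i$ changes $\mathbf 1_V(X)$. It depends only on $(X_j)_{j\ne i}$. Using $\tilde p_i(1-p_i^*)=e^{2\theta}p_i^*(1-\tilde p_i)$, we obtain

$$\Phi'(u)=\sum_ip_i^*(1-\tilde p_i)\,\mathbb E\Big[\xi_i\big(e^\theta\mathbf 1_{T_i+\Delta_i\in I}-\mathbf 1_{T_i\in I}\big)\Big].\tag{4.5}$$

Given $(X_j)_{j\ne i}$, the variable $T_i$ has the law of $T$ under some $\mu_v$ with $v_i=0$. For a good index $j\ne i$, both $\mathbb P(X_j=0,Y_j=0)$ and $\mathbb P(X_j=0,Y_j=1)$ are at least $c$, uniformly in $u$. So the independent events $\{X_j=0\}$ have probability at least $c$, and each implies $v_j\in[c,1-c]$.

The sum of $\sin^2(\omega\Delta_j)$ over good $j\neq i$ is at least $M/2$ on $\Omega$. Apply the multiplicative Chernoff bound to the number of these indices with $X_j=0$, and to the corresponding subsum at each point of a grid of mesh $1/D_n$ in $\Omega$. The subsum is $D_n$-Lipschitz in $\omega$. Thus, for a suitable $b$, the vector $v$ is $b$-regular with probability at least $1-e^{-cM}$.

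Lemma 4.5(b) and (4.5) now give $\Phi'\ge-2ne^{-cM}$. There are at most $Cn/\eta$ cells, so the result follows.

Assume now (R). Let $\mathcal P$ be the partition of the indices into classes of equal diameter, and let $N(x)=(\sum_{i\in J}x_i)_{J\in\mathcal P}$. Then $T$ is a function of $N$. By Efron's theorem [5], independent Bernoulli variables conditioned on their sum are stochastically nondecreasing in that sum. Applying it in each class, we see that

$$m\mapsto\mu_p(V\mid N=m)\ \text{ is nonincreasing.}\tag{4.6}$$

This function is unchanged if $p$ is replaced by $p[u]$, with $u$ constant on classes.

Take independent $X,Y$ with laws $\mu_{p^*},\mu_{\tilde p}$. Using (4.6) on the event $N(X)\le N(Y)$ gives the required inequality, with

$$e_I=\mathbb P\big(T(Y)\in I,\ N(X)\not\le N(Y)\big).$$

At least half of each class is good, so $\mathbb E(N_J(Y)-N_J(X))\ge c|J|$. Hoeffding's inequality gives $\sum_Ie_I\le ne^{-cM}$, which suffices. □

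**Proof of Theorems 2.1(b) and 3.1(a), (b).** Let $(p,U)$ be a maximizing pair. Put $\delta=t\eta$ under (N), and $\delta=0$ otherwise. The values of $S$ on a cell differ by at most $\delta$. By (4.2),

$$e^{L^*+\Lambda(p)}\mu_p(U)=\mathbb E_{\tilde p}\big[e^{-S};\,S\ge W\big].$$

Choose $R=cM$ so that $\sum_Ie_I\le e^{-2R}$. Since $S=W$ on $U$, Lemma 4.3 bounds the contribution of $\{S<-R\}$ by $e^{-\kappa R}$.

On each cell where the largest value $s_I$ of $S$ is at least $-R$, apply Proposition 4.1 to $V=\{W\le s_I\}$. For independent $X,Y$ with laws $\mu_{p^*},\mu_{\tilde p}$, these cells contribute at most

$$e^\delta\,\mathbb E\big[e^{-S(Y)};\,S(Y)\ge W(X)-\delta\big]+e^{\delta-R}.$$

Returning to $\mu_p$ by (4.2) and using (4.3), we get

$$\mu_p(U)\le e^\delta\int\mu_p\big(S\ge W(x)-\delta\big)\,\mu_{p^*}(dx)+e^{-cM}P_{Ber}.$$

Lemmas 4.4 and 4.3 then yield

$$P_{McD}\le P_{Ber}\Big(\exp\big(3\delta-\kappa\,\mathbb E_p|W|/2\big)+e^{-cM}\Big).\tag{4.7}$$

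Under (N), $e^{-cM}\le\eta$. The three statements follow. □

**Proof of Theorems 2.1(c) and 3.1(c).** For central $p$, the vector $\tilde p$ is regular and $\operatorname{Var}_{\tilde p}T=(1+o(1))s^2$. Let $h$ be real under (N), and an integer under (I). Apply (4.2), and Lemma 4.5(a) on the intervals $[h+k\eta,h+(k+1)\eta[$, $k\ge0$. Summing gives

$$\mu_p(T\ge h)=\frac{\lambda\,e^{-L^*-\Lambda(p)-t(h-h_p)}}{s\sqrt{2\pi}}\Big(e^{-(h-\mathbb E_{\tilde p}T)^2/(2s^2)}+\mathrm{err}\Big).\tag{4.8}$$

Under (I), $\lambda=1/(1-e^{-t})$ and $\mathrm{err}=o(1)$. Under (N), $\lambda=1/t$ and $\mathrm{err}=O(\eta+1/K)+o(1)$.

By (4.2) and (4.3), only central $p$ matter in the definition of $P_{Ber}$. Taking $h=h_p$, or $h=\lceil h_p\rceil$ under (I), gives

$$P_{Ber}\le(1+\mathrm{err})\,\lambda e^{-L^*}/(s\sqrt{2\pi}).$$

For the reverse bound under (N), take $p=r$ and $h=h_r$. Under (I), add $(\lceil h_r\rceil-h_r)/D_n$ to each $r_i$. The resulting $p$ has integer $h_p$, $\Lambda(p)=O(1/n)$ and $\mathbb E_{\tilde p}T=h_p+O(1)$, so (4.8) gives the reverse bound again.

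Now use (4.7). In Theorem 3.1(c), condition (N) eventually holds for every fixed $K$ and $\eta$. We may therefore let $n\to\infty$, and then $K\to\infty$ and $\eta\to0$. □

**Proof of Theorem 2.1(a).** Let $(p,U)$ be any maximizing pair, and write $\mu=\mu_p$. Since $P_{McD}\ge P_{Ber}$, (4.7) gives $\mathbb E_p|H_U-h_p|\le e^{-cn}$. As $H_U$ is integer valued, the integer $h$ nearest to $h_p$ satisfies

$$|h-h_p|\le e^{-cn},\qquad\mu(H_U\ne h)\le e^{-cn}.$$

Also $h=\mathbb E_qT+o(n)\le(1-c)D_n$. Put $U_h=\{T\ge h\}$ and $H_h=T+\rho_h\ge h$. Define

$$A=U\setminus U_h,\qquad B=U_h\setminus U,\qquad V_-=\{H_U<h\},\qquad V_+=\{H_U>H_h\}.$$

Then $\mu(V_\pm)\le e^{-cn}$.

Harris's inequality [7] states that an up-set and a down-set are negatively correlated under a product measure. Since $A\subset U\cap V_-$, it gives $\mu(A)\le e^{-cn}\mu(U)$. Together with (4.2), this yields

$$(1-o(1))P_{McD}\le\mu(U_h)\le Ce^{-L^*}\le e^{-cn}.\tag{4.9}$$

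Comparing (4.8) with part (c) now forces $\Lambda(p)=o(1)$. Hence

$$c\le p_i\le1-c\quad\text{for every } i.\tag{4.10}$$

In particular, enlarging a set by Hamming distance $k\ge1$ multiplies its measure by at most $(Cn)^k$.

Put $\alpha=\mu(A)/\mu(U_h)$ and $\beta=\mu(B)/\mu(U_h)$. We first prove that

$$\alpha\le o(1)\,\mu(V_-)\qquad\text{and}\qquad\mu(V_+)\le e^{-cn}\beta.\tag{4.11}$$

*Step 1: the first bound in (4.11).* Let $A'\subset U$ be the up-set generated by $A$. Take $y\in A'$ with $T(y)<h+\sqrt n$, and descend from $y$ towards a point of $A$ below it. The path stays in $U$ and enters $\{T<h\}$, hence $A$, within $\sqrt n+1$ steps. By (4.2), (4.3) and (4.9),

$$\mu(A')\le e^{o(n)}\mu(A)+Ce^{-L^*-t\sqrt n}=o(\mu(U_h)).$$

Harris's inequality gives $\mu(A)\le\mu(A')\mu(V_-)$, as required.

*Step 2: an exchange argument.* Let $x\in V_+\setminus U_h$, and let $y\ge x$ satisfy $|T(y)-h|\le k$. We show that $y$ is within Hamming distance $k+C$ of $B$.

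Among the points $y'\ge x$ with $T(y')=H_h(x)$, choose one closest to $y$. It belongs to $B$, since $h\le H_h(x)<H_U(x)$. Moreover $T(y')<h+1/\varepsilon$.

Suppose that both $\{i:y_i>y_i'\}$ and $\{i:y_i<y_i'\}$ have more than $\varepsilon^{-2}$ elements. Then they contain at least $1/\varepsilon$ indices of a common diameter, say $j$ and $j'$ respectively. Flipping $j'$ of the former and $j$ of the latter in $y'$ preserves both $T(y')$ and the relation $y'\ge x$, and brings $y'$ closer to $y$. This is impossible. So one of the two sets has at most $\varepsilon^{-2}$ elements. Since $|T(y)-T(y')|\le k+1/\varepsilon$, the other has at most $k+C$.

*Step 3: the second bound in (4.11).* We have $V_+\cap U_h=B$, and $\mu(B)\le e^{-cn}\beta$ by (4.9). It remains to treat $V_+\setminus U_h$, which we may assume nonempty.

For $\tau\ge0$, obtain $Y_\tau(x)$ from $x$ by resetting each coordinate to 1, independently, with probability

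$$k_i=1-(1-p_i+p_ie^{\tau\Delta_i})^{-1}.$$

This operation maps $\mu$ to $\mu^\tau:=\mu_{p[\tau\Delta]}$. For $x\notin U_h$, the mean of $T(Y_\tau(x))$ is $Cn$-Lipschitz in $\tau$. It is below $h$ at $\tau=0$ and above $h$ at $\tau=C$. Using a grid of mesh $1/n$, we find $\tau\in[0,C]$ and a set $V\subset V_+\setminus U_h$ on which this mean is within $C$ of $h$, and such that $\mu(V)\ge\mu(V_+\setminus U_h)/(Cn)$.

Let $X$ have law $\mu(\cdot\mid V)$ and put $Y=Y_\tau(X)$. Let $B'$ be the set of points within distance $n^{2/3}+C$ of $B$ at which $|T-h|\le n^{2/3}$. By Chebyshev's inequality and Step 2, $\mathbb P(Y\in B')=1-o(1)$.

We now use Shearer's entropy argument. The relative entropy of $X$ with respect to $\mu$ is $\log(1/\mu(V))\le Cn$. Write it by the chain rule as $\sum_i\mathcal E_i$, where $\mathcal E_i\ge0$ is the term for $X_i$ given $X_1,\dots,X_{i-1}$. By convexity, a subvector $(X_i)_{i\in J}$ has relative entropy at most $\sum_{i\in J}\mathcal E_i$. The vector $Y$ is a function of the random set $J$ of coordinates not reset, and of $(X_i)_{i\in J}$. So its relative entropy with respect to $\mu^\tau$ is at most

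$$\sum_i(1-k_i)\mathcal E_i\le(1-c\tau)\log(1/\mu(V)).$$

This relative entropy is also at least $\mathbb P(Y\in B')\log(1/\mu^\tau(B'))-\log2$. Therefore

$$\mu(V)^{1-c\tau}\le e^{o(n)}\mu^\tau(B')\le e^{\psi(\tau)+o(n)}\mu(B),\qquad\psi(\tau):=\tau z-\sum_i\gamma(r_i,\tau\Delta_i).$$

Now $\psi(t)=L^*$, $\psi'(t)=0$, and $\psi''\le-cn$ on the bounded range in question. Using $\mu(V)\le e^{-cn}$ and (4.9), we conclude that

$$\mu(V)\le\beta\exp\big(-cn\tau-cn(\tau-t)^2+o(n)\big)\le e^{-cn}\beta.$$

This proves (4.11).

*Step 4: $U$ is a half-space.* Put $w=\mu(V_-)-D_n\mu(V_+)$, so that $|w|\le e^{-cn}$. Since $H_h-H_U\ge\mathbf 1_{V_-}-D_n\mathbf 1_{V_+}$, we have $\mathbb E_p\rho_h\ge z+w$.

For $|\tau|\le1/n$, we have $\mu^\tau\le C\mu$. Off $U_h$, $0\le H_h-h<1/\varepsilon$. By (4.9), $H_h$ thus has bounded variance under $\mu^\tau$. With moments taken under $\mu^\tau$, it follows that

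$$\frac{d}{d\tau}\mathbb E\rho_h=\operatorname{Cov}(H_h,T)-\operatorname{Var}T\in[-Cn,-cn],$$

$$\frac d{d\tau}\log\mu^\tau(U_h)=\mathbb E(T\mid U_h)-\mathbb ET\in[cn,Cn].$$

Choose $\tau$ so that $\mathbb E\rho_h$ changes by $-w$. Then $(p[\tau\Delta],U_h)$ is admissible, and $\mu^\tau(U_h)=e^{aw}\mu(U_h)$ for some $a\in[c,C]$. Maximality gives $1+\alpha-\beta\ge e^{aw}\ge1+aw$. By (4.11),

$$a\mu(V_-)+\beta\le\alpha+aD_n\mu(V_+)\le o(1)\big(\mu(V_-)+\beta\big).$$

For large $n$, this forces $\mu(V_-)=\beta=0$. Since $\mu$ has full support, $U=U_h$.

*Step 5: equal diameters have equal parameters.* We adapt an argument of Hoeffding [8]. Suppose that $\Delta_i=\Delta_j$ and $p_i\ne p_j$. With the other parameters fixed, $\mu_p(U_h)$ and $\mathbb E_p\rho_h$ are affine in $(u,v)=(p_i+p_j,p_ip_j)$. By (4.10), our point is interior to the image of $[0,1]^2$.

Take a line through this point on which $\mathbb E_p\rho_h$ is constant, and follow it in both directions until it first meets the boundary. By maximality, $\mu_p(U_h)$ is constant on the resulting segment. Both endpoints are therefore maximizers and satisfy (4.10), so they lie on the parabola $v=u^2/4$. By convexity, the whole segment lies in $\{v\ge u^2/4\}$. This contradicts $p_i\ne p_j$. Lemma 4.1 now gives (a). □

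## 5 An inequality involving multiplicities

For repeated diameters, the decoupling argument also gives a bound with no unspecified constant. Here $n$, $\Delta$ and $t>0$ are arbitrary. As above, $\mathcal P$ is the partition into classes of equal diameter, and $\Delta_J$ denotes the diameter in the class $J$. For $a>0$, put $a'=\log\phi(a)<a$ and

$$\chi(a)=\ell(a)-\max_{0\le p\le1}\Big(2\gamma\big(p,\tfrac{a+a'}2\big)-\gamma(p,a')\Big).\tag{5.1}$$

For $0<p<1$, strict convexity shows that the expression being maximized is smaller than $\gamma(p,a)$. It vanishes for $p\in\{0,1\}$. Hence $\chi(a)>0$.

**Theorem 5.1.** *For all $z\in\,]0,D_n[$ and $t>0$,*

$$P_{McD}(z)\le e^{-tz}\Big(\sup_{u\in\mathbb R}e^{tu}P_{Ber}(u)+e^{L(t)}\sum_{J\in\mathcal P}e^{-|J|\chi(t\Delta_J)}\Big).$$

**Remark 5.1.** By Markov's inequality, the supremum is at most $e^{L(t)}$, which is the quantity used in (1.2). The remainder is small when all the classes are large. If some are small, one can first round the diameters up within the blocks of any partition, since $P_{McD}$ is nondecreasing in $\Delta$ by Lemma 4.1.

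**Proof of Theorem 5.1.** Let $(p,U)$ be admissible, and put $a_i=t\Delta_i$. Take independent $X,Y$ with laws $\mu_{p[a']}$ and $\mu_p$. Apply (4.6) to the down-sets $\{H_U\le y\}$. Since $T$ is a function of $N$,

$$\mathbb P\big(Y\in U,\ N(X)\le N(Y)\big)\le\mathbb P\big(T(Y)\ge H_U(X)\big)\le\mathbb E\,P_{Ber}\big(H_U(X)-\mathbb E_pT\big).$$

Lemma 4.2 gives $\mathbb E\exp(-t(H_U(X)-\mathbb E_pT))\le e^{-tz}$. This yields the first term of the bound.

Next fix a class $J$, and put $b=t\Delta_J$ and $\lambda=(b-b')/2$. By independence,

$$\mathbb P\big(Y\in U,\ N_J(X)>N_J(Y)\big)\le\mathbb E_pe^{t(T-H_U)-\lambda N_J}\;\mathbb Ee^{\lambda N_J(X)}.$$

Since $b-\lambda\ge b'$, Lemma 4.2 bounds the first factor by $e^{-t\mathbb E_pH_U}\,\mathbb E_pe^{tT-\lambda N_J}$. By admissibility, the product is at most

$$\exp\Big(-tz+\sum_{i\notin J}\gamma(p_i,a_i)+\sum_{i\in J}\big(2\gamma(p_i,\tfrac{b+b'}2)-\gamma(p_i,b')\big)\Big)\le e^{-tz+L(t)-|J|\chi(b)}.$$

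Summing over $J$ and applying Lemma 4.1 completes the proof. □

## References

[1] Alon, N., Boppana, R. and Spencer, J. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* **8** (1998), 411–436.

[2] Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Statist.* **31** (1960), 1015–1027. (The derivation of (4.8) follows their method.)

[3] Bentkus, V. On Hoeffding's inequalities. *Ann. Probab.* **32** (2004), 1650–1673.

[4] Bentkus, V. On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.* **158** (2007), 1–17.

[5] Efron, B. Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** (1965), 272–279.

[6] Esposito, A. R., Vandenbroucque, A. and Gastpar, M. Distribution-dependent improvements of McDiarmid's inequality via Rényi divergence. arXiv:2610.17736 (2026).

[7] Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** (1960), 13–20.

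[8] Hoeffding, W. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** (1956), 713–721.

[9] Liggett, T. M., Schonmann, R. H. and Stacey, A. M. Domination by product measures. *Ann. Probab.* **25** (1997), 71–95.

[10] McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. **141** (1989), 148–188.

[11] Owhadi, H., Scovel, C., Sullivan, T. J., McKerns, M. and Ortiz, M. Optimal uncertainty quantification. *SIAM Rev.* **55** (2013), 271–345.

[12] Pinelis, I. On normal domination of (super)martingales. *Electron. J. Probab.* **11** (2006), 1049–1070.

[13] Rio, E. On McDiarmid's concentration inequality. *Electron. Commun. Probab.* **18** (2013), no. 44, 1–11.

[14] Talagrand, M. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31** (1995), 689–702.

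[15] Vaaler, J. D. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12** (1985), 183–216.

[16] Yu, L. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596 (2022).
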